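\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{On the linearity of wide networks: a short proof of the Hessian bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of this note is to give a short proof of the theorem of Liu, Zhu and Belkin that a network with linear output layer and minimum hidden width $m$ has a Hessian of spectral norm $\tilde O(1/\sqrt m)$ in a ball of fixed radius around its Gaussian initialization. We differentiate the forward pass twice along a line and pair the result with a single vector, computed at initialization, which is Gaussian given the hidden weights. The proof treats fully connected, convolutional, residual and mixed networks at once, and gives the sharp rate $\sqrt{\log m/m}$ uniformly on the ball. The original assumption of Lipschitz layers limits how fast the widths may grow. A second short argument removes this limit at each fixed point of the ball, and an example shows that it cannot be removed from the uniform statement.
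\end{abstract}

\section{Introduction}

Near a random initialization $\W_0$, a wide neural network $f(\W;x)$ with linear output layer is almost a linear function of its weights $\W$. Jacot, Gabriel and Hongler~\cite{jgh} discovered this through the constancy of the tangent kernel
\[
\mathcal K_{(x,x')}(\W)=\langle\nabla_\W f(\W;x),\nabla_\W f(\W;x')\rangle .
\]
Liu, Zhu and Belkin~\cite{lzb} traced the effect to the Hessian $H=\nabla_\W^2f$ of the model. Their main theorem~\cite[Theorems 3.2 and 3.3]{lzb} concerns fully connected, convolutional, residual and mixed networks whose smallest hidden width is $m$. It says that, for fixed $R$ and $\W$ in the Euclidean ball $B(\W_0,R)$, with high probability
\begin{equation}\label{eq:goal}
\|H(\W)\|=\tilde O(1/\sqrt m).
\end{equation}
We give a simpler proof, which uses none of the lemmas of~\cite{lzb}.

{\bf The bound on the whole ball.} It is a standing assumption in~\cite{lzb} that the layers are Lipschitz with a width-independent constant. This is verified there, for equal widths, from the estimate $\|W^{(l)}\|=O(\sqrt{m_{l-1}})$, where $m_l$ is the width of layer $l$. For Gaussian weights that estimate holds exactly when $m_l=O(m_{l-1})$. In this setting we prove~\eqref{eq:goal} on one event for the entire ball (Theorem~\ref{thm:main}). The proof is Section~\ref{sec:deep}, and the only result it quotes is the bound on the norm of a Gaussian matrix.

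{\bf Unrestricted widths.} One may also read~\eqref{eq:goal} with no relation between the widths. We prove this version in the order of quantifiers in which the theorem is stated: the point of the ball, that is, the displacement $\W-\W_0$, is chosen first (Theorem~\ref{thm:any}). The order matters here. With unrestricted widths, the uniform statement is false for some activations allowed in~\cite{lzb} (Proposition~\ref{prop:counter}).

\subsection{Discussion and related work}

{\bf What becomes simpler?} Beyond routine bounds on the forward pass, the proof in~\cite{lzb} has three parts.
\begin{enumerate}
\item The Hessian is expanded in blocks indexed by pairs of layers, and these are estimated through $(2,2,1)$-norms of three families of tensors.
\item The $\infty$-norms of the backward vectors $\partial f/\partial\alpha^{(l)}$ are bounded at initialization, by an induction that has to separate each weight from the activations depending on it.
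\item A further induction shows that the backward vectors change little inside the ball.
\end{enumerate}
These parts are then revisited for convolutional and for residual layers. In our proof the first part becomes two differentiations of one equation. The second becomes a bound on the maximum of Gaussian variables. The third disappears, because the identity~\eqref{eq:key} expresses the Hessian at \emph{every} point of the ball through the backward vector at the \emph{center}. No architecture needs separate treatment.

{\bf Do later proofs avoid these steps?} We know of none that does so in the present setting. Banerjee et al.~\cite{bczb} keep the tensor decomposition and improve the dependence on depth. Their output vector has norm $1$ instead of about $\sqrt m$, which makes the backward vectors small already in Euclidean norm. Bowman and Mont\'ufar~\cite{bm} extract a linear dependence on $R$ from the original proof, for comparable widths. The recent proof of Zhou et al.~\cite{zhou}, for fully connected networks, perturbs both the forward and the backward pass layer by layer. The argument in~\cite{assembly} sends the widths to infinity one after another. Zhu, Liu and Belkin~\cite{dag} treat general acyclic architectures by a recursion of matrix Gaussian series, assuming that $\sigma''$ is Lipschitz and that all in-degrees are polynomial in $m$.

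{\bf Which ideas are borrowed?} Pairing a $1$-norm with the $\infty$-norm of a backward vector is the central idea of~\cite{lzb}, and our forward estimates are of the same kind as theirs. Writing backpropagation as a triangular system is well known~\cite{naumov,rahimi}. So is conditioning on the hidden layers to exploit a Gaussian output layer, as in~\cite{als}. Testing a residual against one fixed adjoint solution is a standard device of numerical analysis~\cite{br}. Our contribution is the splitting~\eqref{eq:split}, which lets these ideas cover the whole ball at once. The proof of Theorem~\ref{thm:any} follows the neuron-by-neuron recursion of~\cite{assembly,dag}. We run it in Schatten norms, on groups of $m$ neurons, so that the largest width never enters.

\section{Notation and Basic Results}

\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a linear map, and $\odot$ for the entrywise product. By the Cauchy--Schwarz inequality,
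\begin{equation}\label{eq:cs}
\|y\odot y'\|\le\|y\odot y'\|_1\le\|y\|\,\|y'\|.
\end{equation}
An $n\times n'$ matrix $G$ with independent $\mathcal N(0,1)$ entries satisfies~\cite[Corollary 5.35]{vershynin}
\begin{equation}\label{eq:gauss}
\P\big(\|G\|>\sqrt n+\sqrt{n'}+\sqrt{2t}\big)\le2e^{-t},\qquad t\ge0 .
\end{equation}

{\bf The model.} Layer $l$ is an array $\alpha^{(l)}\in\R^{m_l\times q_l}$ with $m_l$ channels and $q_l\le Q$ pixels. Starting from the input $\alpha^{(0)}=x$, for $l=1,\dots,L$ let
\begin{gather*}
z^{(l)}=A_l\alpha^{(l-1)}:=\frac1{\sqrt{m_{l-1}}}\sum_{k=1}^{K_l}W^{(l,k)}\alpha^{(l-1)}P^{(l,k)},\\
\alpha^{(l)}=\sigma(z^{(l)})+S_l\alpha^{(l-1)},\qquad\qquad
f=\frac1{\sqrt{m_L}}\langle v,\alpha^{(L)}\rangle .
\end{gather*}
Here $K_l\le K$, and the $P^{(l,k)}$ are fixed $q_{l-1}\times q_l$ matrices of norm at most $1$. The skip connection $S_l$ is either $0$ or, between hidden layers of equal shape, the identity. A fully connected layer has one pixel, $K_l=1$ and $P^{(l,1)}=1$. In a convolutional layer the $P^{(l,k)}$ are pixel shifts, and in a fully connected layer following a convolutional one they are coordinate vectors. Thus all architectures of~\cite{lzb} are included.

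The parameters $\W=((W^{(l,k)})_{l,k},v)$ are all trainable, and $\W_0$ has independent $\mathcal N(0,1)$ entries. A subscript $0$ on a function of $\W$ denotes its value at $\W_0$. We regard $\W$, $v$, $z^{(l)}$ and $\alpha^{(l)}$ as Euclidean vectors.

{\bf Assumptions.} As in~\cite{lzb}, the input is fixed and has entries bounded by $C_x$, and $\sigma$ is twice differentiable with $|\sigma(0)|,|\sigma'|,|\sigma''|\le\beta$. We set $m=\min_{1\le l\le L}m_l$ and take $m\ge8$, so that $\log m\ge2$. The constant $C$ may change from line to line. It depends only on $L,K,Q,\beta,C_x$ and, in Section~\ref{sec:deep}, on the number $\kappa$ introduced there.

\subsection{The network as a triangular system}

Stack the hidden layers into $\alpha=(\alpha^{(1)},\dots,\alpha^{(L)})$ and $z=(z^{(1)},\dots,z^{(L)})$. The model becomes
\begin{equation}\label{eq:system}
z=A\alpha+c,\qquad\alpha=\sigma(z)+S\alpha,\qquad f=\langle u,\alpha\rangle .
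\end{equation}
The matrices $A$ and $S$ carry the blocks $A_l$ and $S_l$, $l\ge2$, just below the diagonal, while $c=(A_1x,0,\dots,0)$ and $u=(0,\dots,0,v/\sqrt{m_L})$. The quantities $A$, $c$, $u$ are linear in the parameters, and for any parameter vector $\U$,
\begin{equation}\label{eq:linear}
\|A_l(\U)\|\le\frac{\sum_k\|U^{(l,k)}\|}{\sqrt{m_{l-1}}}\le\frac{C\|\U\|}{\sqrt{m_{l-1}}},
\qquad
\|A(\U)\|+\|u(\U)\|\le\frac{C\|\U\|}{\sqrt m}.
\end{equation}
Put $D=\operatorname{diag}\sigma'(z)$ and $T=DA+S$. Since $T^L=0$, we have $(I-T)^{-1}=\sum_{j<L}T^j$, and so
\begin{equation}\label{eq:inverse}
\|A\|\le C\quad\Longrightarrow\quad\|(I-T)^{-1}\|\le C .
\end{equation}

Given a unit vector $\U$, dots denote derivatives along the line $\W+s\U$ at $s=0$. As $H$ is symmetric, $\|H(\W)\|=\sup_{\|\U\|=1}|\ddot f|$.

\section{Transition to linearity: networks with linear output layer}

\subsection{One hidden layer}

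For orientation, take one hidden layer and hold $v=v_0$ fixed. Then $z$ is linear in the weights, so $\ddot\alpha=\sigma''(z)\odot\dot z\odot\dot z$ has bounded $1$-norm by~\eqref{eq:cs}. Hence $|\ddot f|\le\|u_0\|_\infty\|\ddot\alpha\|_1=\tilde O(1/\sqrt m)$.

In a deep network $\ddot\alpha$ need not have bounded $1$-norm, because later layers spread it over many coordinates. We will see that the single matrix $I-T_0$ undoes this spreading everywhere in the ball, up to a small error. The role of $u_0$ then passes to the backward vector at initialization,
\begin{equation}\label{eq:b}
b=(I-T_0)^{-\top}u_0 .
\end{equation}

\subsection{Multilayer networks}\label{sec:deep}

In this subsection $m_l\le\kappa m_{l-1}$ for $2\le l\le L$. This includes equal and comparable widths, and it allows the width to drop by any factor. All of the probability is in the first lemma.

\begin{lemma}[Initialization]\label{lem:init}
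Let $\log m\le t\le m$. With probability at least $1-Ce^{-t}$,
\[
\|A_0\|,\ \|u_0\|,\ \|b\|\le C,\qquad
\|\alpha_0^{(l)}\|\le C\sqrt{m_l}\quad(0\le l\le L),\qquad
\|b\|_\infty\le C\sqrt{t/m}.
\]
\end{lemma}

\begin{proof}
The bounds on $A_0$ and $u_0$ follow from~\eqref{eq:gauss}, and the bound on $\|b\|$ then follows from~\eqref{eq:inverse}. Each column $y$ of $\alpha_0^{(l-1)}$ is independent of $W_0^{(l,k)}$, so~\eqref{eq:gauss} with $n'=1$ gives $\|W_0^{(l,k)}y\|\le4\sqrt{m_l}\|y\|$. Since $|\sigma(s)|\le\beta(1+|s|)$, induction on $l$ gives the bound on $\alpha_0^{(l)}$. We have used~\eqref{eq:gauss} at most $C$ times.

Now condition on the hidden weights, with $\|A_0\|\le C$. They determine $T_0$. Hence $b=Mv_0$ for a fixed matrix $M$ with at most $Qm_L$ columns and $\|M\|\le C/\sqrt{m_L}$. So the $b_i$ are centered Gaussians, whose variances satisfy $\tau_i^2\le C/m$ and $\sum_i\tau_i^2=\|M\|_F^2\le C$. Therefore
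\[
\E\|b\|_\infty^t\le\sum_i\E|b_i|^t\le t^{t/2}\sum_i\tau_i^t\le m\,(Ct/m)^{t/2}.
\]
By Markov's inequality, $\|b\|_\infty>e^2\sqrt{Ct/m}$ has probability at most $me^{-2t}\le e^{-t}$.
\end{proof}

The second lemma is deterministic and involves only Euclidean norms.

\begin{lemma}[Forward pass]\label{lem:forward}
On the event of Lemma~\ref{lem:init}, for all $R\le\sqrt m$, $\W\in B(\W_0,R)$ and $\|\U\|=1$,
\[
\|z-z_0\|\le CR,\qquad\|\dot\alpha\|,\ \|\dot z\|,\ \|\ddot\alpha\|\le C .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:linear}, $\|A\|\le C$. In the identity
\[
z^{(l)}-z_0^{(l)}=A_l\big(\alpha^{(l-1)}-\alpha_0^{(l-1)}\big)+A_l(\W-\W_0)\,\alpha_0^{(l-1)},
\]
the first term vanishes for $l=1$ and the second has norm at most $CR$. Induction on $l$ gives $\|z-z_0\|+\|\alpha-\alpha_0\|\le CR$. In particular $\|\alpha^{(l)}\|\le C\sqrt{m_l}$. Hence the vector $h=\dot A\alpha+\dot c$, whose blocks are $A_l(\U)\alpha^{(l-1)}$, has norm at most $C$. Differentiating~\eqref{eq:system} twice, and using $\ddot z=A\ddot\alpha+2\dot A\dot\alpha$, we get
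\begin{equation}\label{eq:derivs}
(I-T)\dot\alpha=Dh,\qquad
\dot z=A\dot\alpha+h,\qquad
(I-T)\ddot\alpha=\sigma''(z)\odot\dot z\odot\dot z+2D\dot A\dot\alpha .
\end{equation}
By~\eqref{eq:cs}, \eqref{eq:linear} and~\eqref{eq:inverse}, these equations bound $\dot\alpha$, $\dot z$ and $\ddot\alpha$ in turn.
\end{proof}

\begin{thm}[Hessian bound on the whole ball]\label{thm:main}
Suppose $m_l\le\kappa m_{l-1}$ for $2\le l\le L$, and let $\log m\le t\le m$. With probability at least $1-Ce^{-t}$, for all $R\le\sqrt m$,
\[
\sup_{\W\in B(\W_0,R)}\|H(\W)\|\le C(1+R)\sqrt{t/m}.
\]
\end{thm}

\begin{proof}
Work on the event of Lemma~\ref{lem:init}. Since $T-T_0=(D-D_0)A_0+D(A-A_0)$, the last equation in~\eqref{eq:derivs} can be written as
\begin{equation}\label{eq:split}
(I-T_0)\ddot\alpha=
\underbrace{\sigma''(z)\odot\dot z\odot\dot z+\big(\sigma'(z)-\sigma'(z_0)\big)\odot A_0\ddot\alpha}_{\xi}
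+\underbrace{D\big(2\dot A\dot\alpha+(A-A_0)\ddot\alpha\big)}_{\eta}.
\end{equation}
Lemma~\ref{lem:forward}, with~\eqref{eq:cs} for $\xi$ and~\eqref{eq:linear} for $\eta$, gives
\[
\|\xi\|_1\le\beta\|\dot z\|^2+\beta\|z-z_0\|\,\|A_0\ddot\alpha\|\le C(1+R),
\qquad
\|\eta\|\le C(1+R)/\sqrt m .
\]
By~\eqref{eq:b}, $\langle u_0,\ddot\alpha\rangle=\langle b,(I-T_0)\ddot\alpha\rangle$. Differentiating $f=\langle u,\alpha\rangle$ twice therefore gives
\begin{equation}\label{eq:key}
\ddot f=\langle b,\xi\rangle+\langle b,\eta\rangle+\langle u-u_0,\ddot\alpha\rangle+2\langle\dot u,\dot\alpha\rangle .
\end{equation}
In absolute value, the first term is at most $\|b\|_\infty\|\xi\|_1\le C(1+R)\sqrt{t/m}$. Each of the other three is at most $C(1+R)/\sqrt m$, by Cauchy--Schwarz and~\eqref{eq:linear}.
\end{proof}

Taking $t=\log^2m$ proves~\eqref{eq:goal} with failure probability $Ce^{-\log^2m}$.

\begin{remark}[Sharpness]
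Taking $t=\log m$ gives the rate $\sqrt{\log m/m}$, which cannot be improved. For $f=m^{-1/2}\sum_iv_i\tanh(w_i)$, the Hessian has the diagonal entries $v_i\tanh''(w_i)/\sqrt m$, and at initialization the largest of these is of that order.
\end{remark}

\begin{remark}[Constant tangent kernel]
The same estimates give $|\dot f|\le\|\alpha^{(L)}\|/\sqrt{m_L}+\|u\|\|\dot\alpha\|\le C$, so the gradient is bounded on the ball. Applying the theorem to two inputs, we get $|\mathcal K_{(x,x')}(\W)-\mathcal K_{(x,x')}(\W_0)|\le CR(1+R)\sqrt{t/m}$ throughout $B(\W_0,R)$.
\end{remark}

\subsection{Hidden layers of arbitrary width}

If a layer is far wider than the one before it, then $\|A_0\|$ is large and we leave the Lipschitz setting of~\cite{lzb}. The bound~\eqref{eq:goal} still holds at each point of the ball, and even its logarithmic factor depends only on the minimum width.

\begin{thm}[Hessian bound for arbitrary widths]\label{thm:any}
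Let the hidden widths be arbitrary, with minimum $m$, and let $t\ge\log m$. For each fixed $\Delta$ with $\|\Delta\|\le R$, with probability at least $1-e^{R^2/2-t}$,
\[
\|H(\W_0+\Delta)\|\le Ct^C/\sqrt m .
\]
\end{thm}

The proof is in Appendix~\ref{app:any}. A shift of the Gaussian measure reduces the claim to $\Delta=0$, where a layer of width $n$ acts as a sum of about $n/m$ conditionally independent layers of width $m$.

\section{The uniform bound is not a property of the minimum width alone}

The two theorems cannot be merged into one that is uniform on the ball and free of conditions on the widths. Define an activation by
\begin{equation}\label{eq:sigma}
\sigma(0)=\sigma'(0)=0,\qquad\sigma''(s)=|s|^{1/4}e^{-s^2}.
\end{equation}
It is twice continuously differentiable, and $\sigma'$ and $\sigma''$ are bounded.

\begin{prop}\label{prop:counter}
Consider the fully connected network with activation~\eqref{eq:sigma}, scalar input $x=1$, and two hidden layers of widths $m_1=m$ and $m_2=n$. For every fixed $m\ge2$ and $R>0$,
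\[
\sup_{\W\in B(\W_0,R)}\|H(\W)\|\longrightarrow\infty\quad\text{in probability as }n\to\infty .
\]
\end{prop}

The proof is in Appendix~\ref{app:counter}. Letting $n$ grow fast enough with $m$ rules out any uniform bound in terms of $m$ alone. The example lies outside the Lipschitz setting of~\cite{lzb}. It also uses the roughness of $\sigma''$, so it does not conflict with~\cite{dag}. We make no claim about uniformity for unrestricted widths under extra smoothness of $\sigma$.

\appendix

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

For a random matrix $X$ with singular values $s_i(X)$, let $\tn{X}_p=(\E\sum_is_i(X)^p)^{1/p}$. Vectors and scalars count as matrices. Write $X\prec\lambda$ if $\tn{X}_p\le Cp^C\lambda$ for all $p\ge\log m$. This relation is preserved by sums of boundedly many terms and by factors of bounded spectral norm. We use three further rules.

\begin{itemize}
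\item[(a)] \emph{Products.} If $X\prec\lambda$ and $Y\prec\mu$, then $XY\prec\lambda\mu$, by H\"older's inequality $\tn{XY}_p\le\tn{X}_{2p}\tn{Y}_{2p}$. Also $gX\prec\lambda$ for a scalar $g\sim\mathcal N(0,1)$ independent of $X$.

\item[(b)] \emph{Stacks and centered sums.} Let $X_1,\dots,X_r\prec\lambda$. Their vertical stack $X$ is $\prec\lambda\sqrt r$, by the triangle inequality for $X^\top X=\sum_jX_j^\top X_j$ in $\tn{\cdot}_{p/2}$. If they are martingale differences, their sum is also $\prec\lambda\sqrt r$. This follows from the standard inequality $\tn{\sum_jX_j}_p^2\le(p-1)\sum_j\tn{X_j}_p^2$, valid for matrix martingale differences and $p\ge2$; see~\cite{rx} or~\cite[Proposition 4.3 and Eq.~(4.5)]{hntw}.

\item[(c)] \emph{Small matrices.} Since $m^{1/p}\le e$, a matrix with at most $m$ nonzero singular values, each $\prec\lambda$, is itself $\prec\lambda$. Thus a standard Gaussian matrix with at most $m$ rows and columns is $\prec\sqrt m$, by~\eqref{eq:gauss}. A diagonal matrix with at most $m$ standard Gaussian entries is $\prec1$.
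\end{itemize}

Let $\partial$ denote the Jacobian with respect to $\W$. Call a vector-valued function $y(\W)$ \emph{good} if, at $\W_0$,
\[
y_i\prec1,\qquad\partial y_\cI\prec1,\qquad\nabla^2y_i\prec m^{-1/2}
\]
for every coordinate $i$ and every set $\cI$ of at most $m$ coordinates.

\begin{lemma}\label{lem:good}
Let $y$ be good, with $n\ge m$ coordinates. Let $G$ be a matrix with $n$ columns whose entries are distinct parameters on which $y$ does not depend. Then $y^+=n^{-1/2}G\sigma(y)$ is good.
\end{lemma}

\begin{proof}
Put $a=\sigma(y)$, and partition its coordinates into $r\le2n/m$ sets $\cJ$ of size at most $m$. We have $a_j\prec1$ and $\partial a_\cJ\prec1$, so (b) gives $a\prec\sqrt n$ and $\partial a\prec\sqrt r$. Given the weights outside $G$, the variable $y_i^+$ is $\mathcal N(0,\|a\|^2/n)$, so $y_i^+\prec1$. Under the same conditioning, each sum below has independent centered terms, so (b) applies to it.

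The Jacobian of $y_\cI^+$ with respect to $G$ has $|\cI|$ singular values equal to $\|a\|/\sqrt n$, so it is $\prec1$. The Jacobian with respect to the other weights is
\[
n^{-1/2}\sum_\cJ G_{\cI\cJ}\,\partial a_\cJ\prec\sqrt{rm/n}\le\sqrt2 .
\]
Finally, by the chain rule,
\[
\sqrt n\,\nabla^2y_i^+=\sum_jG_{ij}\sigma'(y_j)\nabla^2y_j
+\sum_\cJ(\partial y_\cJ)^\top\operatorname{diag}\big(G_{ij}\sigma''(y_j)\big)_{j\in\cJ}\,\partial y_\cJ+X+X^\top,
\]
where the matrix $X$ of mixed derivatives is $\partial a$ padded with zero rows. The first sum has $n$ terms, each $\prec m^{-1/2}$. The second has $r$ terms, each $\prec1$. Also $X\prec\sqrt r$. So the right side is $\prec\sqrt{n/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
For a column $\bar x$ of $x$, the linear function $m_0^{-1/2}W^{(1,k)}\bar x$ is good. Indeed, the standard deviations of its coordinates and the singular values of its Jacobian all equal $\|\bar x\|/\sqrt{m_0}\le C_x$. Hence the columns of $z^{(1)}$ are good.

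After unrolling the skip connections, each column of $\alpha^{(l)}$ is a sum of at most $L$ vectors $\sigma(y)$, where $y\in\R^{m_l}$ is a column of some $z^{(l')}$ with $l'\le l$. So each column of $z^{(l+1)}$, and $f$ itself when $l=L$, is a combination of at most $KQL$ functions of the form in Lemma~\ref{lem:good}, with coefficients in $[-1,1]$. By induction on $l$, the output $f$ is good. In particular $H(\W_0)\prec m^{-1/2}$.

By Markov's inequality with $p=2t$, the set $E=\{\W:\|H(\W)\|>Ct^C/\sqrt m\}$ satisfies $\P(\W_0\in E)\le e^{-2t}$ for a suitable $C$. The formula for a shifted Gaussian density and Cauchy--Schwarz give
\[
\P(\W_0+\Delta\in E)=\E\Big[\mathbf 1_E(\W_0)\,e^{\langle\Delta,\W_0\rangle-\|\Delta\|^2/2}\Big]\le e^{-t}e^{\|\Delta\|^2/2}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Write $f=n^{-1/2}\sum_{i\le n}v_i\sigma(z_i)$ with $z_i=m^{-1/2}\sum_{j\le m}W_{ij}\sigma(w_j)$. Condition on the initial first layer $w$. Almost surely $\sigma'(w_1)\ne0$ and $\sigma(w_2)\ne0$. The implied constants below may depend on $m$ and $w$. We have
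\begin{equation}\label{eq:entry}
\frac{\partial^2f}{\partial w_1^2}=\frac1{\sqrt n}\sum_{i=1}^nv_i\big(\lambda W_{i1}^2\sigma''(z_i)+\mu W_{i1}\sigma'(z_i)\big),
\end{equation}
where $\lambda=\sigma'(w_1)^2/m>0$ and $\mu=\sigma''(w_1)/\sqrt m\ge0$.

Let $\epsilon=n^{-3/8}$, and let $\cI$ be the set of $i$ for which, at initialization, $v_i\ge1$, $W_{i1}\ge1$ and $\epsilon\le z_i\le2\epsilon$. The triples $(v_i,W_{i1},z_i)$ are independent and have a common nondegenerate Gaussian law that does not depend on $n$. Hence $|\cI|=\Theta(n\epsilon)$ with probability tending to $1$.

For each $i\in\cI$, subtract $\sqrt m\,z_i/\sigma(w_2)$ from $W_{i2}$, which moves $z_i$ to $0$. The squared displacement is $O(n\epsilon^3)=O(n^{-1/8})$, so the new point lies in $B(\W_0,R)$ for large $n$. In~\eqref{eq:entry} this change deletes the summands with $i\in\cI$ and leaves the others as they were. Each deleted summand was at least $\lambda\sigma''(z_i)=\Omega(\epsilon^{1/4})$. So this entry of the Hessian decreases by
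\[
\Omega\big(n^{-1/2}\cdot n\epsilon\cdot\epsilon^{1/4}\big)=\Omega(n^{1/32}),
\]
and $\|H\|=\Omega(n^{1/32})$ at one of the two points. Averaging over $w$, by dominated convergence, completes the proof.
\end{proof}

\end{document}
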